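# When Direction Does Not Matter: On Oriented Normal Forms and a Universal Summary for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence-preserving summary of a directed graph has no loops and no two-way relations. In the continuous relaxation of Xu, Niu, Hyvärinen and Sugiyama, this is the constraint $R_{IJ}R_{JI}=0$ on the factorization $A\approx URU^\top$. We ask how much the constraint restricts the model, and find that asymptotically it amounts to two scalar equations. First, a direct sum of copies of a real matrix $B$ can be brought to this form by an orthogonal similarity if and only if $\operatorname{tr}B=\operatorname{tr}B^2=0$. Second, on every $k$-dimensional subspace we give a formula for the optimal reconstruction error, up to $o(k)\|A\|^2$. Third, a single tournament on $k$ nodes, chosen before seeing the graph, attains this value for every input. Its strong components can grow arbitrarily slowly with $k$, but they cannot stay bounded.

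## 1 Introduction

A summary of a large directed network should tell us which groups of vertices influence which others. Xu et al. (2019) formalize this task by approximating the adjacency matrix $A$ with $URU^\top$. The columns of $U$ describe $k$ compressed nodes, and $R$ holds the relations between them. To give each relation a direction, they require $R_{IJ}R_{JI}=0$ for all $I,J$. They then relax $U$ to an arbitrary matrix with orthonormal columns, and later pass to a skew-symmetric model with non-negative $U$.

Spectral methods for directed clustering (Cucuringu et al., 2020; Hayashi et al., 2022) work with $A-A^\top$. The corresponding least-squares objective is unchanged by a rotation $U\mapsto UQ$, so it selects only a subspace. The constraint $R_{IJ}R_{JI}=0$ breaks this symmetry. It imposes $\binom{k+1}{2}$ equations, while a rotation has only $\binom k2$ parameters, and it offers $2^{\binom k2}$ choices of directions. One would therefore expect the constraint to be costly, and the best directions to depend on the graph.

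Previous work on zero patterns treats the two parts of the constraint separately. Fillmore (1969) showed that a traceless matrix can be given a zero diagonal, and Damm and Faßbender (2020) extended this to pairs of real matrices, up to two diagonal entries. An and Đoković (2010, Theorem 3.8) generalized Schur's theorem: every complex matrix is unitarily similar to one that vanishes on the arcs of any prescribed tournament. Their theorem leaves the diagonal free, and it fails over the reals for every non-zero skew-symmetric matrix. They also observe that a traceless matrix cannot always be given a zero diagonal together with even one further zero. We know of no earlier criterion for the two parts together.

In this work, we show that the obvious necessary conditions $\operatorname{tr}R=\operatorname{tr}R^2=0$ are the only obstruction in high dimension. This holds exactly after taking finitely many copies of a matrix, and approximately for every large matrix of bounded norm. Moreover, the directions can be fixed in advance. A nearly optimal value of the relaxed objective is thus, by itself, no evidence that a pattern of directions is present in the data.

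Section 2 sets up the problem and Section 3 describes the construction. Section 4 states the main theorems and their limits. Section 5 gives examples and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Definitions

All matrices are real. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $X\sim Y$ if $Y=Q^\top XQ$ for an orthogonal $Q$. Up to a permutation, $X\otimes I_N$ is the direct sum of $N$ copies of $X$.

A square matrix $R$ is *oriented* if $R_{ij}R_{ji}=0$ for all $i,j$, including $i=j$. It is *supported on* a tournament $\mathcal T$ if $R_{ij}=0$ whenever $i\to j$ is not an arc of $\mathcal T$. A matrix is oriented exactly when it is supported on some tournament. Every oriented matrix of order $k$ lies in
$$\mathcal Z_k=\{Z\in\mathbb R^{k\times k}:\operatorname{tr}Z=\operatorname{tr}Z^2=0\}.$$
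Xu et al. (2019) already use the identity $\operatorname{tr}R^2=0$ in the proof of their Theorem 2.

A matrix $B$ of order $k\ge2$ decomposes uniquely as $B=tI+H+K$, with $H$ symmetric and traceless and $K$ skew-symmetric. Put $h=\|H\|_F$ and $s=\|K\|_F$, and define
$$\Delta(B)=kt^2+\tfrac12(h-s)^2,\qquad \Psi(B)=\tfrac12(h+s)^2 .$$
Then $\Delta(B)+\Psi(B)=\|B\|_F^2$ and $\operatorname{tr}B^2=kt^2+h^2-s^2$.

### 2.2 The Relaxed Reconstruction Error

Let $A\in\mathbb R^{n\times n}$ and $2\le k\le n$. The objective called $L_3$ by Xu et al. (2019) is
$$L(A,U,R)=\|A-URU^\top\|_F^2,\qquad U^\top U=I_k,\quad R\in\mathbb R^{k\times k}\text{ oriented}. \tag{1}$$
As in their formulation, the entries of $U$ and $R$ may have either sign. Let $L_k^*(A)$ be the minimum of (1). For a tournament $\mathcal T$ on $k$ nodes, let $L_{\mathcal T}(A)$ be the minimum when $R$ must be supported on $\mathcal T$. With $B=U^\top AU$, expanding the square gives
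$$L(A,U,R)=\|A\|_F^2-\|B\|_F^2+\|B-R\|_F^2. \tag{2}$$

**Lemma 1.** *We have $\Delta(B)=\min_{Z\in\mathcal Z_k}\|B-Z\|_F^2$. Consequently, every feasible pair in (1) satisfies*
$$L(A,U,R)\ge\|A\|_F^2-\Psi(U^\top AU). \tag{3}$$

The bound (3) uses only two consequences of the constraint. Our question is whether the rest of the constraint costs anything more.

## 3 Constructing the Oriented Form

### 3.1 Balanced Matrices

The matrices of order $m$ that are orthogonally similar to an oriented matrix form a set of dimension at most $m^2-m$, whereas $\mathcal Z_m$ has dimension $m^2-2$. We gain room by passing to $B\otimes I_N$. Khina et al. (2015) use such extensions for a different problem, joint triangularization.

Call a pair of distinct indices $x,y$ of a matrix $M$ *symmetric* if $M_{xy}=M_{yx}\neq0$, *skew* if $M_{xy}=-M_{yx}\ne0$, and *empty* if both entries vanish. Its *weight* is $|M_{xy}|$. We call $M$ *balanced* if its diagonal is zero, every pair is of one of these three types, and each positive weight occurs on equally many symmetric and skew pairs.

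A symmetric pair and a skew pair of equal weight can be combined into one-way relations:
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}\sim\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\1&0&0&0\end{pmatrix}. \tag{4}$$
When every pair has one of the three types and the diagonal is zero, the condition $\operatorname{tr}M^2=0$ says only that the symmetric and skew pairs have the same *total* squared weight. We must split the weights until they match one by one, and then perform (4) on all matched pairs at once.

### 3.2 The Construction

**Lemma 2 (regrouping).** *Let $B$ be block upper triangular of order $m$, with block diagonal part $D$. If $D\otimes I_N$ is orthogonally similar to an oriented matrix, then so is $B\otimes I_{2mN}$.*

**Lemma 3 (splitting).** *Let $D\in\mathcal Z_m$ and $D\sim D^\top$. Then $D\otimes I_N$ is orthogonally similar to a balanced matrix, for an $N$ depending only on $m$.*

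**Lemma 4 (cancellation).** *Let $M$ be balanced of order $v\ge2$. Then $M\otimes I_N$ is orthogonally similar to an oriented matrix, for an $N$ depending only on $v$.*

Lemma 3 uses the anticommuting matrices of Jordan and Wigner (1928). Lemma 4 places a Hadamard matrix at each index, a device familiar from Steiner equiangular tight frames (Fickus et al., 2012). The lemmas combine as follows.

> **Algorithm 1: Oriented form**
>
> **Input:** $B\in\mathcal Z_m$.
> 1. Put $B$ in real Schur form, and let $D$ be its block diagonal part.
> 2. Turn copies of $D$ into a balanced matrix $M$ (Lemma 3).
> 3. Turn copies of $M$ into an oriented matrix (Lemma 4).
> 4. Regroup copies of $B$, and apply the resulting change of basis in each group (Lemma 2).

## 4 Theoretical Analysis

### 4.1 Exact Analysis

**Theorem 1 (oriented normal form).** *For every $m\ge2$ there are an integer $N=N(m)$ and a tournament $\mathcal S_m$ on $mN$ nodes such that the following are equivalent for $B\in\mathbb R^{m\times m}$:*

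1. *$\operatorname{tr}B=\operatorname{tr}B^2=0$;*
2. *$B\otimes I_r$ is orthogonally similar to an oriented matrix for some $r\ge1$;*
3. *$B\otimes I_N$ is orthogonally similar to a matrix supported on $\mathcal S_m$.*

Fillmore's theorem says that the trace is the only obstruction to removing loops. Theorem 1 says that, once copies are allowed, the trace of the square is the only further obstruction to removing two-way relations.

### 4.2 Approximation Analysis

The next theorem needs no copies and makes no assumption on the graph.

**Theorem 2 (universal summary).** *There are numbers $\varepsilon_k\to0$ and tournaments $\mathcal T_k$ on $k$ nodes with the following property. For every $n\ge k\ge2$, every $A\in\mathbb R^{n\times n}$ and every $U\in\mathbb R^{n\times k}$ with $U^\top U=I_k$, there are an orthogonal $Q$ and a matrix $R$ supported on $\mathcal T_k$ such that*
$$L(A,UQ,R)\le\|A\|_F^2-\Psi(U^\top AU)+\varepsilon_k\,k\,\|A\|^2 .$$
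*In particular, with $\Psi_k(A)=\max_{U^\top U=I_k}\Psi(U^\top AU)$,*
$$\|A\|_F^2-\Psi_k(A)\le L_k^*(A)\le L_{\mathcal T_k}(A)\le\|A\|_F^2-\Psi_k(A)+\varepsilon_k\,k\,\|A\|^2. \tag{5}$$
*Given any positive integers $\omega_k\to\infty$, we can choose $\varepsilon_k$ and $\mathcal T_k$ so that every strong component of $\mathcal T_k$ has at most $\omega_k$ nodes.*

The proof first orders a Schur form so that its diagonal blocks nearly satisfy the trace conditions. A small perturbation then creates the repeated blocks that Theorem 1 needs.

For graphs of bounded degree the guarantee is multiplicative. Call $\|A\|_F^2-L(A,U,R)$ the *retained energy* of a summary.

**Corollary 1.** *Let $A$ be the adjacency matrix of an unweighted loopless directed graph with at least $dk$ edges, in which each vertex meets at most $d$ edges. No feasible pair in (1) retains more than $\Psi_k(A)$. Some pair with $R$ supported on $\mathcal T_k$ retains at least $(1-3d^2\varepsilon_k)\Psi_k(A)$.*

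### 4.3 Sharpness Analysis

The condition $\omega_k\to\infty$ is best possible. In particular, the transitive tournament of Schur's theorem cannot serve as $\mathcal T_k$.

**Theorem 3 (unbounded components are necessary).** *For every prime $p\ge3$ there is $c_p>0$ such that the following holds whenever $p\mid k$. Let $A$ be the adjacency matrix of $k/p$ disjoint directed $p$-cycles, so that $\|A\|=1$ and $L_k^*(A)=0$. If all strong components of a tournament $\mathcal T$ on $k$ nodes have fewer than $p$ nodes, then $L_{\mathcal T}(A)\ge c_pk$.*

The number of copies in Theorem 1 must also grow with $m$, and the error term in (5) cannot be replaced by $\varepsilon_k\|A\|_F^2$.

**Proposition 1.** *For every $m\ge2$ there is a non-zero $B\in\mathcal Z_m$ such that:*

*(a) if $B\otimes I_N$ is orthogonally similar to an oriented matrix, then $N\ge(2m-3)/5$;*

*(b) if $m\ge20$, then $L_m^*(B)\ge\|B\|_F^2/50$.*

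## 5 Examples

Let $P$ be the adjacency matrix of a loopless directed graph on $k$ nodes. Replace each node by a group of $q$ vertices, so that $A=P\otimes\mathbf 1\mathbf 1^\top$. The planted assignment $U=I_k\otimes\mathbf 1/\sqrt q$ gives $U^\top AU=qP$.

**Noiseless graphs.** Let $P$ consist of $N(m)$ copies of any oriented graph on $m$ nodes. The planted summary has error zero. By Theorem 1, so does a summary supported on $\mathcal S_m$, whichever graph was planted.

**Two-way relations.** Let $P$ have bounded degree, with $a>0$ one-way relations and $b$ two-way relations. The planted assignment must discard one direction of each two-way relation, so its best error is $q^2b$. For $P$ we have $t=0$, $h^2=a/2+2b$ and $s^2=a/2$. Hence
$$L_k^*(A)=q^2\Big(\tfrac14\big(\sqrt{a+4b}-\sqrt a\big)^2+o(k)\Big)\le q^2\Big(\frac{b^2}{a}+o(k)\Big).$$
In the equality, the upper bound is Theorem 2 at the planted $U$. The lower bound is Lemma 1 in dimension $n$, since every feasible reconstruction lies in $\mathcal Z_n$ and $\Delta(A)=q^2\Delta(P)$. Thus the planted assignment pays for two-way relations to first order in $b/a$, while the relaxation pays only to second order.

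## 6 Conclusion and Future Work

Once the assignment matrix is relaxed, forbidding loops and two-way relations is asymptotically equivalent to two trace equations, and one pattern of directions is nearly optimal for all graphs. Our rotations do not preserve non-negativity, so the results do not apply to the non-negative model of Xu et al. (2019). They give a reason to impose a constraint of that kind.

The results are structural. Our $N(m)$ is enormous, our $\varepsilon_k$ decays very slowly, and we give no efficient method for computing $\Psi_k(A)$. We leave open whether polynomially many copies suffice in Theorem 1, and whether a uniformly random tournament can serve in Theorem 2.

## References

- J. An and D. Ž. Đoković (2010). Zero patterns and unitary similarity. *Journal of Algebra*. arXiv:0807.3580.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- M. Cucuringu, H. Li, H. Sun and L. Zanetti (2020). Hermitian matrices for clustering directed graphs: insights and applications. *AISTATS*.
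- T. Damm and H. Faßbender (2020). Simultaneous hollowisation, joint numerical range, and stabilization by noise. arXiv:1910.08813.
- M. Fickus, D. G. Mixon and J. C. Tremain (2012). Steiner equiangular tight frames. *Linear Algebra and its Applications* 436.
- P. A. Fillmore (1969). On similarity and the diagonal of a matrix. *American Mathematical Monthly* 76.
- V. S. Grinberg and S. V. Sevast'yanov (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14.
- K. Hayashi, S. G. Aksoy and H. Park (2022). Skew-symmetric adjacency matrices for clustering directed graphs. arXiv:2203.01388.
- P. Jordan and E. Wigner (1928). Über das Paulische Äquivalenzverbot. *Zeitschrift für Physik* 47.
- A. Khina, I. Livni, A. Hitron and U. Erez (2015). Joint unitary triangularization for Gaussian multi-user MIMO networks. arXiv:1306.4350.
- R. E. A. C. Paley (1933). On orthogonal matrices. *Journal of Mathematics and Physics* 12.
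- W. Xu, G. Niu, A. Hyvärinen and M. Sugiyama (2019). Direction matters: on influence-preserving graph summarization and max-cut principle for directed graphs. arXiv:1907.09588.

## Appendix A. Additional Theorems and Proofs

### Proof of Lemma 1

A matrix $Z$ lies in $\mathcal Z_k$ exactly when it is traceless and its symmetric and skew-symmetric parts have a common Frobenius norm $\rho$. For such $Z$,
$$\|B-Z\|_F^2\ge kt^2+(h-\rho)^2+(s-\rho)^2\ge\Delta(B).$$
Equality holds for $Z=\frac{h+s}2(\hat H+\hat K)$, where $\hat H=H/h$ and $\hat K=K/s$. If $h$ or $s$ vanishes, use any matrix of the corresponding type with Frobenius norm one. Inequality (3) now follows from (2), because $R\in\mathcal Z_k$. ∎

### Proof of Lemma 2

Let $a(i)\in\{1,\dots,m\}$ be the number of the diagonal block containing index $i$. Index $B\otimes I_{2m}$ by pairs $(i,c)$ with $c\in\mathbb Z_{2m}$, and put $(i,c)$ into the group $c+a(i)\in\mathbb Z_{2m}$.

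Each group contains one index for each $i$. Two of its members belong to the same copy of $B$ exactly when they have the same block number. So the principal submatrix of every group is $D$.

A non-zero entry from group $g$ to a different group $g'$ forces $g'-g\in\{1,\dots,m-1\}$ modulo $2m$. Hence at least one of the blocks $(g,g')$ and $(g',g)$ is zero.

Now tensor with $I_N$, and in each group apply the change of basis that orients $D\otimes I_N$. Zero blocks stay zero, so the result is oriented. ∎

### Proof of Lemma 3

The case $D=0$ is trivial. Every real traceless matrix is orthogonally similar to one with zero diagonal (Fillmore, 1969; Damm and Faßbender, 2020, Lemma 2). After scaling, we may therefore assume that $D=H+K$ has zero diagonal and $\|H\|_F=\|K\|_F=1$. Since $D\sim D^\top$,
$$D\otimes I_2\sim(H+K)\oplus(H-K)\sim M_0:=\begin{pmatrix}H&K\\K&H\end{pmatrix}.$$
Index $M_0$ by $\{1,\dots,m\}\times\{0,1\}$. Its non-empty pairs within a half are symmetric, and those between the halves are skew.

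*Weight profiles.* For a matrix $X$, let $\pi(X)$ be the formal sum of the symbols $[\,|X_{ij}|\,]$ over its non-zero entries. Multiply symbols by $[\alpha][\beta]=[\alpha\beta]$, and write $1$ for $[1]$. Then
$$\pi(X\otimes Y)=\pi(X)\pi(Y),\qquad \pi(X^\top)=\pi(X),\qquad \pi(I_q)=q.$$

*Orthogonal matrices with a given profile.* Put $q=2^{m^2}$. For $1\le u\le m^2$ let
$$\gamma_u=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(u-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m^2-u)}.$$
These are symmetric signed permutation matrices of order $q$. They anticommute, square to $I$, and have disjoint supports. If $X$ has entries $x_1,\dots,x_{m^2}$ and $\|X\|_F=1$, it follows that $\Gamma(X)=\sum_u x_u\gamma_u$ is orthogonal and $\pi(\Gamma(X))=q\,\pi(X)$.

*Splitting along cuts.* Let $S_0$ be the first half of the index set, and let $S_{ab}=\{(a,0),(b,1)\}$ for $1\le a,b\le m$. Consider the following $m^2+2$ pairs $(S,Q)$:
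$$(S_{ab},\Gamma(K))\ \text{ for all }a,b,\qquad (S_0,\Gamma(K)),\qquad (S_0,\Gamma(H)).$$
For an index $x$, let $O_x$ be the Kronecker product over this list, with factor $Q$ if $x\in S$ and factor $I_q$ otherwise. Let $M$ be the block matrix with blocks $(M_0)_{xy}\,O_x^\top O_y$. Then
$$M\sim M_0\otimes I_{q^{m^2+2}}.$$
The diagonal of $M$ is zero. Since $O_y^\top O_x=(O_x^\top O_y)^\top$, every non-empty pair of $M$ has the type of the pair of $M_0$ from which it arises.

The factor of $O_x^\top O_y$ at $(S,Q)$ is $Q$ or $Q^\top$ if $S$ separates $x$ from $y$, and $I_q$ otherwise. The separations are:

| Pair | Number of separating sets $S_{ab}$ | Separated by $S_0$ |
|---|---|---|
| $(i,c),(j,c)$ with $i\ne j$ | $2m$ | no |
| $(i,0),(j,1)$ | $2m-2$ | yes |

The symmetric and skew-symmetric parts of $M$ therefore have the profiles
$$2\pi(H)\cdot q^{m^2+2}\pi(K)^{2m}\qquad\text{and}\qquad 2\pi(K)\cdot q^{m^2+2}\pi(K)^{2m-1}\pi(H).$$
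These are equal, so $M$ is balanced. ∎

### Proof of Lemma 4

By Dirichlet's theorem there is a prime $p\equiv-1\pmod{4\,v!}$. Since $p\equiv3\pmod 4$, there is a Hadamard matrix of order $f=p+1$ (Paley, 1933). Scale it to an orthogonal matrix $W$ with entries $\pm f^{-1/2}$ and columns $w_1,\dots,w_f$. Let $C$ be the cyclic shift matrix of order $f$.

*Matching.* Let $\sigma_1,\dots,\sigma_f$ list each permutation of $\{1,\dots,v\}$ exactly $f/v!$ times, and put $M^{(i)}_{xy}=M_{\sigma_i(x)\sigma_i(y)}$. Fix a pair $e=\{x,y\}$. As $i$ varies, $(\sigma_i(x),\sigma_i(y))$ runs equally often through all ordered pairs of distinct indices.

Since $M$ is balanced, we can match the values of $i$ for which $e$ is symmetric in $M^{(i)}$ bijectively with those for which it is skew, preserving the weight. For unmatched $i$, the pair $e$ is empty in $M^{(i)}$. Choose labels $c_e(i)\in\mathbb Z_f$ so that two distinct values of $i$ share a label exactly when they are matched.

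*Change of basis.* Define $O_{x,i}=\bigotimes_eO_{x,i,e}$, with one factor for each pair $e$, where
$$O_{x,i,e}=\begin{cases}I_f&\text{if }x=\min e,\\ C^{c_e(i)}&\text{if }x=\max e,\\ W&\text{if }x\notin e.\end{cases}$$
Let $R$ be the $v\times v$ block matrix with blocks
$$R_{xy}=\sum_{i=1}^fM^{(i)}_{xy}\;w_iw_i^\top\otimes O_{x,i}^\top O_{y,i}.$$
The $w_i$ form an orthonormal basis, and each $O_{x,i}$ is orthogonal. Hence
$$R\sim\bigoplus_i\big(M^{(i)}_{xy}\,O_{x,i}^\top O_{y,i}\big)_{x,y}\sim\bigoplus_i M^{(i)}\otimes I\sim M\otimes I_N,\qquad N=f^{1+\binom v2}.$$

*The matrix $R$ is oriented.* Its diagonal blocks vanish. Fix $x<y$, and put $e=\{x,y\}$ and $G_i=w_iw_i^\top\otimes O_{x,i}^\top O_{y,i}$. Then
$$R_{xy}=\sum_iM^{(i)}_{xy}G_i,\qquad R_{yx}^\top=\sum_iM^{(i)}_{yx}G_i. \tag{6}$$
The Kronecker factors of $G_i$ are as follows.

- The first factor $w_iw_i^\top$ has entries $\pm1/f$.
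- The factor at $e$ is $C^{c_e(i)}$.
- At a pair containing exactly one of $x,y$, the factor is a product of $W$ or $W^\top$ with a permutation matrix. Its entries are $\pm f^{-1/2}$.
- At a pair disjoint from $e$, the factor is $W^\top W=I_f$.

Thus the absolute values of the entries of $G_i$ depend on $i$ only through $c_e(i)$, and different labels give disjoint supports.

At any given position, the sums in (6) therefore have either no non-zero term or exactly two, coming from matched values of $i$. In the second case, let $\alpha$ and $\beta$ be the symmetric and skew contributions to $R_{xy}$. Then $|\alpha|=|\beta|$. The entries of $R_{xy}$ and $R_{yx}^\top$ at this position are $\alpha+\beta$ and $\alpha-\beta$, whose product is zero. ∎

### Proof of Theorem 1

The implications $3\Rightarrow2\Rightarrow1$ are immediate. Assume 1, and put $B$ in real Schur form. Its block diagonal part $D$ has the same eigenvalues, so $D\in\mathcal Z_m$.

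The blocks of $D$ have order at most two. A real $2\times2$ matrix is orthogonally similar to its transpose: diagonalize its symmetric part and conjugate by $\operatorname{diag}(1,-1)$. Hence $D\sim D^\top$. Lemmas 3, 4 and 2 now give an oriented $R\sim B\otimes I_{N_0}$, where $N_0$ depends only on $m$.

It remains to fix the tournament. Put $w=mN_0$, and list all tournaments on $\{1,\dots,w\}$ as $\mathcal R_1,\dots,\mathcal R_\tau$. Define $\mathcal S_m$ on $\{1,\dots,w\}^\tau$ by orienting two nodes that differ only in coordinate $j$ according to $\mathcal R_j$, and all other pairs arbitrarily.

The matrix $R$ is supported on some $\mathcal R_j$. Then $I_w^{\otimes(j-1)}\otimes R\otimes I_w^{\otimes(\tau-j)}$ is supported on $\mathcal S_m$. This proves 3 with $N=N_0w^{\tau-1}$. ∎

### Proof of Theorem 2

Let $\mathcal P(\ell)$ be the partition of $\{1,\dots,k\}$ into consecutive *full* intervals of length $\ell$, followed by at most one shorter interval. Write
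$$\operatorname{dist}(B,\mathcal T)=\min\{\|Q^\top BQ-R\|_F: Q\text{ orthogonal},\ R\text{ supported on }\mathcal T\}.$$
As a function of $B$, this is homogeneous, invariant under $\sim$, and 1-Lipschitz in the Frobenius norm.

Fix an even $m\ge2$, and take $N$ and $\mathcal S_m$ from Theorem 1. Let $\mathcal T_{k,m}$ have a copy of $\mathcal S_m$ on each full interval of $\mathcal P(mN)$, with all other arcs directed from the smaller index to the larger. Its strong components have at most $mN$ nodes.

**Lemma 5.** *Let $B\in\mathcal Z_k$ and $\|B\|\le1$. Then $B$ is orthogonally similar to a matrix that is block upper triangular for $\mathcal P(m)$ and whose full diagonal blocks $D$ satisfy $\Delta(D)\le80$.*

*Proof.* Split the eigenvalues into conjugate pairs, pairs of real eigenvalues, and one real singleton if $k$ is odd. Attach to each part the vector $(\sum\lambda,\sum\lambda^2)\in[-2,2]^2$. These vectors sum to zero.

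We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $d$. This gives an order with partial sums in $[-4,4]^2$. After moving the singleton to the end, they lie in $[-5,5]^2$.

Each pair is the spectrum of $B$ on some real invariant plane. Passing to the quotient and repeating, we obtain an orthogonal block triangularization with the parts in the chosen order. A full diagonal block $D$ of $\mathcal P(m)$ consists of consecutive pairs, so $|\operatorname{tr}D|\le10$ and $|\operatorname{tr}D^2|\le10$.

For the parameters of $D$, this gives $mt^2\le50$ and $(h-s)^2\le|h^2-s^2|\le60$. Hence $\Delta(D)\le80$. ∎

**Lemma 6.** *There is $k_0(m)$ such that, for all $k\ge k_0(m)$ and $B\in\mathcal Z_k$,*
$$\operatorname{dist}(B,\mathcal T_{k,m})\le11\sqrt{k/m}\,\|B\|.$$

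*Proof.* Assume that $\|B\|=1$ and that $B$ has the form in Lemma 5. Partition the $m\times m$ matrices of operator norm at most one into $\nu=\nu(m)$ cells of Frobenius diameter at most one. Set
$$r=mN\nu,\qquad \ell_j=mr^j\quad(0\le j\le m),\qquad k_0=m\ell_m.$$
We change $B$ on disjoint sets of positions. The *cost* of a change is its squared Frobenius norm.

*Choosing a scale.* We use a pigeonhole argument over scales, as is standard in regularity lemmas. For $0\le j<m$, consider the positions whose row and column lie in a common interval of $\mathcal P(\ell_{j+1})$ but in different intervals of $\mathcal P(\ell_j)$. These $m$ sets are disjoint, and $\|B\|_F^2\le k$. So for some $j$, the squared entries in the $j$-th set sum to at most $k/m$.

Fix this $j$, and call the intervals of $\mathcal P(\ell_{j+1})$ *windows*. In the full windows, set these entries to zero, at cost at most $k/m$. Set the whole principal submatrix of the short window, if there is one, to zero. Each row of $B$ has norm at most one, so this costs at most $\ell_m\le k/m$.

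*Reordering.* The principal submatrix of a full window is now a direct sum of $r$ block upper triangular matrices. Each summand has $r^j$ diagonal blocks of order $m$. Let the $a$-th *layer* of the window consist of the $a$-th diagonal block of every summand.

Reorder the window layer by layer. The whole matrix stays block upper triangular, and all entries between distinct blocks of one layer are zero. We may therefore order the $r$ blocks of each layer as we like.

*Creating copies.* In each layer, form as many disjoint bundles as possible, each consisting of $N$ blocks from one cell. Fewer than $N\nu=r/m$ blocks remain. Their number is divisible by $N$, because $r$ is. List the bundles consecutively, followed by the remaining blocks.

Replace the remaining blocks by zero. Over all layers there are at most $k/m^2$ of them, and each costs at most $m$. Their total cost is at most $k/m$.

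In each bundle, replace all blocks by a point of $\mathcal Z_m$ nearest to the first block. By Lemmas 1 and 5, this costs at most $(1+\sqrt{80})^2<100$ per block, and at most $100k/m$ in total.

*Conclusion.* The total cost is at most $103k/m$. The new matrix is block upper triangular for $\mathcal P(mN)$. Each full diagonal block has the form $I_N\otimes Z$ with $Z\in\mathcal Z_m$, and the short block is zero. Apply Theorem 1 to each full diagonal block. The blocks below the diagonal stay zero, so the result is supported on $\mathcal T_{k,m}$. ∎

We now remove the trace conditions. Let $k\ge k_0(m)$ and $\delta=m^{-1/4}$, and let $B=tI+H+K$ have order $k$ with $\|B\|\le1$. Then $\|H\|\le2$, $\|K\|\le1$ and $h,s\le\sqrt k$.

If $h\ge\delta\sqrt k$, put $\hat H=H/h$. Otherwise, let $\hat H$ be the direct sum of $\lfloor k/2\rfloor$ copies of $\operatorname{diag}(1,-1)$, padded with a zero if $k$ is odd and scaled to Frobenius norm one. Define $\hat K$ in the same way from $K$ and $s$, using $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In all cases,
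$$\|\hat H\|,\ \|\hat K\|\le\frac2{\delta\sqrt k},\qquad \|H-h\hat H\|_F,\ \|K-s\hat K\|_F\le2\delta\sqrt k .$$

The matrix $Z=\frac{h+s}2(\hat H+\hat K)$ lies in $\mathcal Z_k$ and has $\|Z\|\le4/\delta$. Its distance from $tI+h\hat H+s\hat K$ is exactly $\sqrt{\Delta(B)}$. Lemma 6 applied to $Z$ gives
$$\operatorname{dist}(B,\mathcal T_{k,m})\le\sqrt{\Delta(B)}+4\delta\sqrt k+\frac{44}{\delta}\sqrt{k/m}=\sqrt{\Delta(B)}+48\delta\sqrt k .$$
Both $\operatorname{dist}(B,\mathcal T_{k,m})$ and $\sqrt{\Delta(B)}$ are at most $\sqrt k$. Taking the difference of their squares and using homogeneity, we obtain for every $B$ of order $k$
$$\operatorname{dist}(B,\mathcal T_{k,m})^2\le\Delta(B)+96\,m^{-1/4}k\,\|B\|^2. \tag{7}$$

Let $m(k)$ be the largest even $m\ge2$ with $k_0(m)\le k$ and $mN(m)\le\omega_k$. It exists for all large $k$ and tends to infinity. Put $\mathcal T_k=\mathcal T_{k,m(k)}$ and $\varepsilon_k=96\,m(k)^{-1/4}$. Apply (7) to $B=U^\top AU$, for which $\|B\|\le\|A\|$. Together with (2), this proves the first claim of the theorem.

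For the finitely many remaining $k$, take the transitive tournament, $R=0$ and $\varepsilon_k=1$. This suffices because $\Psi(B)\le k\|A\|^2$. Finally, (5) follows from the first claim and Lemma 1. ∎

### Proof of Corollary 1

Each edge meets at most $2d-2$ others, so a greedy choice gives $\lfloor k/2\rfloor\ge k/3$ vertex-disjoint edges. Let $U$ consist of $k$ coordinate vectors that include their endpoints, and let $R$ record these edges. This pair retains energy $\lfloor k/2\rfloor$, so $\Psi_k(A)\ge k/3$ by (3). Since $\|A\|\le d$, the error term in (5) is at most $3d^2\varepsilon_k\Psi_k(A)$. ∎

### Proof of Theorem 3

Let $\Sigma(X)$ be the sum of the $(2/p)$-th powers of the singular values of $X$. We use three standard inequalities (see Bhatia, 1997):
$$\sum_i|\lambda_i(X)|^{2/p}\le\Sigma(X),\qquad \Sigma(X+Y)\le\Sigma(X)+\Sigma(Y),\qquad \Sigma(X_1\cdots X_p)\le\prod_{j=1}^p\|X_j\|_F^{2/p}.$$
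The first is Weyl's and the second is Rotfel'd's. The third follows from Horn's inequality and Hölder's inequality.

Let $B\sim A$, let $R$ be the nearest matrix to $B$ supported on $\mathcal T$, and put $E=R-B$. Then $B^p=I$ and $\|R\|_F\le\|B\|_F=\sqrt k$. From $R^p-I=\sum_{j=0}^{p-1}R^jEB^{p-1-j}$ we obtain
$$\sum_i|\lambda_i(R)^p-1|^{2/p}\le p\,\|E\|_F^{2/p}\,k^{(p-1)/p}. \tag{8}$$

The strong components of $\mathcal T$ put $R$ in block triangular form. There are at least $k/p$ diagonal blocks, each of order less than $p$ and trace zero.

Let $b_p$ be the minimum of $\sum_{i=1}^w|z_i^p-1|^{2/p}$ over $1\le w<p$ and complex $z_1,\dots,z_w$ with sum zero. The minimum exists because the function is continuous and tends to infinity with $\max_i|z_i|$. The minimal polynomial of $e^{2\pi i/p}$ is $1+z+\dots+z^{p-1}$, so no non-empty sum of fewer than $p$ of the $p$-th roots of unity vanishes. Hence $b_p>0$.

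The left side of (8) is therefore at least $b_pk/p$, which gives $\|E\|_F^2\ge(b_p/p^2)^p\,k$. Minimizing over $B\sim A$ proves the theorem. ∎

### Proof of Proposition 1

Take
$$B=e_1e_1^\top-\tfrac1mI+c\,(e_1e_2^\top-e_2e_1^\top),\qquad c=\sqrt{(1-1/m)/2}.$$
Here $t=0$ and $h^2=s^2=1-1/m$, so $B\in\mathcal Z_m$.

(a) Let $R\sim B\otimes I_N$ be oriented. Then $R=P-I/m+K$, where $P$ is an orthogonal projection of rank $N$ and $K$ is skew-symmetric of rank $2N$. The zero diagonal gives $P_{ii}=1/m$. Writing $\circ$ for the entrywise product, the equation $R\circ R^\top=0$ becomes
$$P\circ P-K\circ K=m^{-2}I_{mN}.$$
The entrywise square of a matrix of rank $r$ has rank at most $r(r+1)/2$. Therefore $mN\le N(N+1)/2+N(2N+1)$, which gives $N\ge(2m-3)/5$.

(b) Any matrix orthogonally similar to $B$ is $H+K$, with $H=xx^\top-I/m$ and $K=c(xy^\top-yx^\top)$ for orthonormal vectors $x,y$. Its squared distance from the oriented matrices is
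$$\sum_iH_{ii}^2+\sum_{i<j}\big(|H_{ij}|-|K_{ij}|\big)^2\ \ge\ \tfrac12\|B\|_F^2-\sum_{i,j}|H_{ij}||K_{ij}|.$$
Write $(x_i,y_i)=\rho_i(\cos\theta_i,\sin\theta_i)$ with $\rho_i\ge0$, so that $\sum_i\rho_i^2=2$. We have
$$|\sin\theta|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2l\theta}{4l^2-1},$$
and each matrix $(\cos 2l(\theta_i-\theta_j))_{i,j}$ is positive semidefinite. Hence
$$\sum_{i,j}|H_{ij}||K_{ij}|=c\sum_{i,j}|x_i|\rho_i\,|x_j|\rho_j\,|\sin(\theta_i-\theta_j)|\le\frac{2c}\pi\Big(\sum_i|x_i|\rho_i\Big)^2\le\frac{2\sqrt2}\pi<0.91 .$$
For $m\ge20$ we have $0.95\le\frac12\|B\|_F^2<1$. Thus $L_m^*(B)\ge0.04\ge\|B\|_F^2/50$. ∎
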